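# The feasibility regions of circular cone optimization in the space of angles

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we fix the data of a circular cone optimization problem and let its angles vary. There are $k$ independent angles, each of which may be shared by several cones. We prove that the sets of angles on which the dual problem is feasible are exactly the upward closed sets that are semialgebraic in the tangents of the angles. For the primal problem they are the downward closed ones, and for the interior-point condition they are the open order-convex ones. Planar cones suffice in all three cases. The main tool is a Positivstellensatz for monotone semialgebraic sets.

**Keywords:** Circular cone optimization, Interior-point condition, Semialgebraic sets, Positivstellensatz

**2010 Mathematics Subject Classification:** 90C51, 90C31, 14P10

## 1. Introduction

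For $n\ge2$, the circular cone with angle $\vartheta\in(0,\frac\pi2)$ is
$$\mathcal Q^n_\vartheta:=\{(x_0;\bar x)\in\mathbb R^n:\ \|\bar x\|\le\tan(\vartheta)\,x_0\}.$$
Let $\theta=(\theta_1,\dots,\theta_k)$ be a vector of angles, and let $\mathcal Q_\theta$ be a product of $N$ circular cones, each of which is assigned one of these angles. Let $I_\theta$ be block diagonal, with the block $\operatorname{diag}(1,\cot(\theta_i)I)$ for each cone of angle $\theta_i$. The primal and dual problems of circular cone optimization (CCO) are
$$\min\{c^TI_\theta^2x:\ AI_\theta^2x=b,\ x\in\mathcal Q_\theta\},\tag{P}$$
$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal Q_\theta\}.\tag{D}$$
They satisfy the interior-point condition (IPC) if both have feasible solutions in $\operatorname{int}\mathcal Q_\theta$. In contact problems [10], $t_i:=\tan\theta_i$ is a friction coefficient, shared by all contacts of the same material. We identify $\theta$ with the point $t$ of $T:=(0,\infty)^k$ and write $\mathcal Q(t)$ for $\mathcal Q_\theta$.

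Using the Jordan algebra of Alzalg [2], Kheirfam [9] gave a full Nesterov-Todd step method for CCO. Its iteration bound does not involve the angles, but it assumes the IPC, which does. This suggests the following question. *For fixed real data $(A,b,c)$, which subsets of $T$ can be the region where (P) is feasible, where (D) is feasible, or where the IPC holds?*

Sensitivity results for these cones, such as [12, 20], perturb the data at a fixed angle. For parametric games, Ashkenazi-Golan et al. [3] characterized the values of matrix games that are polynomial in one parameter, and Vigeral and Viossat [18] realized compact semialgebraic sets by equilibria. Neither work imposes monotonicity. If a parameter may enter with both signs, then equations $y_1=t_iy_2$ compute any polynomial. An angle supplies only the one-sided constraint $|y_1|\le t_iy_2$, and this is the difficulty. The closest monotone representation results known to us concern Boolean functions [14] and piecewise linear maps [1].

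We show that monotonicity is the only obstruction. The feasibility regions of (D) and (P) are exactly the semialgebraic upper and lower sets, respectively (Theorem 2). The IPC regions are exactly the open order-convex semialgebraic sets (Theorem 3). Both results follow from a Positivstellensatz for arbitrary semialgebraic upper sets (Theorem 1). Unlike the Krivine-Stengle certificate [4], it is linear in the constraints and its multipliers are sums of products of nonnegative functions, so it yields a linear system. To our knowledge, these results are new.

Our constructions let several cones share an angle, and Proposition 1 shows that this is necessary. We obtain no explicit upper bound on the number of cones, and we do not characterize the optimal value as a function of the angles.

Three ideas come from earlier work. Building a feasible set from a nonnegative factorization goes back to Yannakakis [19]; see also [7]. Testing representability over real closed fields is due to Scheiderer [17] and Bodirsky et al. [5]. Obtaining a total order from a maximal module is standard in real algebra [15]. The new step is the amalgamation result of Section 3.

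Section 2 develops the algebraic tools. Section 3 proves the amalgamation result, and Section 4 derives the Positivstellensatz from it. The regions are determined in Section 5.

We use the following notation. Vectors are compared and inverted componentwise. A set $U\subseteq T$ is *upper* if $\alpha\in U$ and $\alpha\le t$ imply $t\in U$. Its complement in $T$ is then *lower*. A set is *order-convex* if it contains every $t$ lying between two of its points in this order. In a totally ordered abelian group, $g=O(h)$ means $|g|\le n|h|$ for some integer $n$, and $g=o(h)$ means $n|g|\le|h|$ for all $n$.

## 2. Algebraic properties of ordered bimodules

All fields below contain $\mathbb R$, and all embeddings fix $\mathbb R$. In a real closed field $R$, we write $x\approx y$ if $x-y$ is infinitesimal. The natural valuation is denoted by $v$, so that $v(x)>0$ means $x\approx0$. Its value group is $\Gamma_R$ and its residue field is $\mathbb R$.

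We use Tarski's transfer principle, compactness and saturated extensions [11], together with three facts from valuation theory.

**(F1)** For divisible $\Gamma$, the Hahn field $F=\mathbb R((\Gamma))$ of series $\sum c_\gamma X^\gamma$ is real closed. If $x$ lies in a real closed extension of $F$ but not in $F$, then $v(x-\phi)\notin\Gamma$ for some $\phi\in F$ [8].

**(F2)** Let $R\supseteq F=\mathbb R((\Gamma_F))$ be real closed fields, where $F=\mathbb R$ is allowed. Let $z_\nu\in R$ be positive elements whose values form a $\mathbb Q$-basis of $\Gamma_R$ modulo $\Gamma_F$. Then $R$ embeds over $F$ in $\mathbb R((\Gamma_R))$, preserving values, with $z_\nu\mapsto X^{v(z_\nu)}$. This is Kaplansky's uniqueness theorem for maximal immediate extensions [8], applied to the field generated by $F$ and the rational powers of the $z_\nu$.

**(F3)** Let $K$ be a subfield of a real closed field, with divisible value group. Then its real closure is its henselization and has the same value group [6]. By the local structure of étale algebras [16], every finite element of the real closure has the form $q_1(h)/q_2(h)$. Here $p,q_1,q_2$ are polynomials over $K$ with finite coefficients, $h$ is a finite root of $p$, and neither the derivative $\dot p(h)$ nor $q_2(h)$ is infinitesimal.

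An *ordered bimodule* consists of two real closed fields $R_1,R_2$, a totally ordered abelian group $V$, and an element $u>0$ of $V$. The group $V$ is required to be an ordered vector space over each field, and the two actions must commute and agree on $\mathbb R$.

A *pair* is an element $\mathbf x=(x',x'')$ of the ring $R_1\times R_2$. It is *positive* if both components are positive, *small* if both are infinitesimal, and a *unit pair* if $x'\approx1$ and $x''\approx1$. Define
$$\delta\mathbf x:=x''u-x'u\in V.$$
Then
$$\delta(\mathbf x\mathbf y)=x''\delta\mathbf y+y'\delta\mathbf x,\qquad \delta(\mathbf x^{-1})=-(x')^{-1}(x'')^{-1}\delta\mathbf x.\tag{1}$$
Let $\Phi$ be a real rational function that is regular at $a\in\mathbb R^n$, and let $x_i'\approx a_i$ and $x_i''\approx a_i$. Repeated use of (1) gives
$$\delta\Phi(\mathbf x_1,\dots,\mathbf x_n)=\sum_i\partial_i\Phi(a)\,\delta\mathbf x_i+o\big(\max_i|\delta\mathbf x_i|\big).\tag{2}$$

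By (1), the positive pairs modulo those with $\delta\mathbf x=0$ form a totally ordered divisible group $G$. We write it additively. The class $[\mathbf x]\in G$ has the sign of $\delta\mathbf x$, and it plays the role of $\log(x''/x')$. Put
$$G_0:=\{g\in G:\ g=o([(1,2)])\}.$$

**Lemma 1.**

*(i) For unit pairs $\mathbf g,\mathbf h$, one has $[\mathbf g]=O([\mathbf h])$ if and only if $\delta\mathbf g=O(\delta\mathbf h)$.*

*(ii) For a small positive pair $\mathbf w$, one has $[1\pm\mathbf w]=o([\mathbf w])$.*

*(iii) If $[\mathbf x]\in G_0$, then $x'$ and $x''$ are both infinitesimal, both infinite, or both infinitely close to the same positive real number.*

*Proof.* By (2),
$$\delta(\mathbf h^n\mathbf g^{\pm1})=n\,\delta\mathbf h\pm\delta\mathbf g+o(|\delta\mathbf g|+|\delta\mathbf h|)$$
for every integer $n$, which gives (i). Similarly, $\delta(\mathbf w(1\pm\mathbf w)^n)=\delta\mathbf w+o(\delta\mathbf w)$. Thus $[\mathbf w]+n[1\pm\mathbf w]$ has the sign of $[\mathbf w]$ for all $n$, which gives (ii).

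If the conclusion of (iii) fails, then two real numbers $0<a<a_1$ lie between $x'$ and $x''$. Hence $|[\mathbf x]|\ge[(1,a_1/a)]$, and the latter class is positive and not in $G_0$. □

A *common field* $\mathbf F\subseteq R_1\times R_2$ is the graph of an order isomorphism between a subfield $F$ of $R_1$ and a subfield of $R_2$. We write $[\mathbf F]$ for the subgroup of $G$ formed by the classes of its positive elements.

An *amalgam* is a real closed field $\Omega$ with embeddings of $R_1$ and $R_2$. It is *over* $\mathbf F$ if it identifies the two components of each element of $\mathbf F$. A pair $\mathbf x$ *ascends* in $\Omega$ if $x'<x''$ there.

**Lemma 2.** *Let $\mathbf g$ be a positive pair with $[\mathbf g]>0$ and $g'\approx1$. Then either $\mathbf g$ ascends in every amalgam, or one of $\mathbf g-1$ and $(1-\mathbf g)^{-1}$ is a positive pair $\mathbf g^*$ with*
$$[\mathbf g^*]>0,\qquad[\mathbf g]=o([\mathbf g^*]).$$
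*In the second case, $\mathbf g$ and $\mathbf g^*$ ascend in the same amalgams.*

*Proof.* Suppose that a real number $a$ lies weakly between $g'$ and $g''$. Since $\delta\mathbf g>0$, we cannot have $g'\ge a\ge g''$. So $g'\le a\le g''$ with one inequality strict, and $\mathbf g$ ascends in every amalgam. If there is no such $a$, then $\mathbf g-1$ or $1-\mathbf g$ is a small positive pair, and Lemma 1(ii) applies. □

The next lemma enlarges a common field while keeping control of its classes.

**Lemma 3.** *Let $E\subseteq G_0$ be a convex subgroup, and let $\mathbf F$ be a common field with divisible value group and $[\mathbf F]\subseteq E$. Let $\mathbf z_1,\dots,\mathbf z_r$, $r\ge0$, be positive pairs with $[\mathbf z_i]\in E$, and suppose that the $v(z_i')$ are $\mathbb Q$-linearly independent modulo $\Gamma_F$. Then $\mathbf F$ and the $\mathbf z_i$ lie in a real closed common field $\mathbf F_1$ with $[\mathbf F_1]\subseteq E$.*

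*Proof.* Let $V_E$ consist of the elements of $V$ that are $O(\delta\mathbf h)$ for some unit pair $\mathbf h$ with $[\mathbf h]\in E$. This is a convex subgroup. By Lemma 1(i), a unit pair $\mathbf g$ has $[\mathbf g]\in E$ if and only if $\delta\mathbf g\in V_E$. By Lemma 1(ii), a small positive pair $\mathbf w$ with $[\mathbf w]\in E$ has $\delta\mathbf w=\delta(1+\mathbf w)\in V_E$.

Call $\phi\mathbf z^a$ a monomial if $\phi\in\mathbf F$ is positive and $a\in\mathbb Q^r$. Monomials have their classes in $E$. Consider a nonempty signed sum of monomials with distinct exponents. Their first components have distinct values, and by Lemma 1(iii) the same term dominates in both components. The sum is therefore
$$\pm\mathbf m\Big(1+\sum_\nu\pm\mathbf w_\nu\Big),$$
where $\mathbf m$ is a monomial and the $\mathbf w_\nu$ are small monomials. Its components have the same sign, and the bracket is a unit pair whose image under $\delta$ lies in $V_E$. Hence the quotients of such sums, together with $0$, form a common field $\mathbf K$ with divisible value group and $[\mathbf K]\subseteq E$. Subtracting standard parts, we see that $\delta$ maps every finite element of $\mathbf K$ into $V_E$.

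Extend $\mathbf K$ to the common field $\mathbf F_1$ given by the real closures. By (F3), a positive element of $\mathbf F_1$ is an element of $\mathbf K$ times a unit pair $\mathbf g=q_1(\mathbf h)/q_2(\mathbf h)$. Apply (2) to $p(\mathbf h)=0$, viewed as a polynomial in $\mathbf h$ and in the coefficients of $p$. Since $\dot p(h')$ is not infinitesimal, we obtain $\delta\mathbf h\in V_E$. A second application of (2) gives $\delta\mathbf g\in V_E$, and hence $[\mathbf g]\in E$. □

## 3. Amalgamation of the two fields

In this section, we show that inequalities $x'u\le x''u$ in $V$ can be realized in an amalgam. This is not automatic, because the order of $V$ need not respect products of differences.

### 3.1. Comparison by leading terms

**Lemma 4.** *Let $\mathbf F$ be a real closed common field with $F=\mathbb R((\Gamma_F))$ and $[\mathbf F]\subseteq G_0$. There is an amalgam over $\mathbf F$ in which every positive pair $\mathbf f$ with $0<[\mathbf f]\notin G_0$ ascends.*

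*Proof.* Put $\bar G=G/G_0$. For positive $x\in R_1$ and $y\in R_2$, define
$$\lambda_1(x)=-[(x,1)]+G_0,\qquad\lambda_2(y)=[(1,y)]+G_0.$$
These are order-preserving homomorphisms, and their kernels consist of the elements infinitely close to $1$. We have $[\mathbf f]+G_0=\lambda_2(f'')-\lambda_1(f')$. In particular, the two maps agree on the common field.

The convex subgroup $C$ of $\bar G$ generated by $\lambda_1(2)$ is archimedean and contains a copy of $\mathbb R_{>0}$, so it equals that copy. Let $\Gamma$ be $\bar G/C$ with the order reversed. Each $\lambda_i$ embeds $\Gamma_{R_i}$ in $\Gamma$.

Choose a $\mathbb Q$-linear complement of $C$ in $\bar G$ that contains $\lambda_1(X^\gamma)$ for all $\gamma\in\Gamma_F$. This identifies $\bar G$ with the ordered group of positive terms $aX^\gamma$ of $\Omega=\mathbb R((\Gamma))$. Apply (F2) to each $R_i$, after multiplying the $z_\nu$ by positive real numbers so that the $\lambda_i(z_\nu)$ lie in the complement. We obtain an embedding of $R_i$ in $\Omega$ over $F$ under which every positive $x$ has leading term $\lambda_i(x)$. The lemma follows. □

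### 3.2. An infinitesimal perturbation

**Lemma 5.** *Let $\Omega\supseteq F=\mathbb R((\Gamma_F))$ be real closed fields, and let $\varepsilon\in\Omega$ be a positive infinitesimal. Let $\ell:\Gamma_\Omega\to\mathbb R$ be $\mathbb Q$-linear and zero on $\Gamma_F$. Then some real closed $\hat\Omega\supseteq\Omega$ has an embedding $\sigma:\hat\Omega\to\hat\Omega$ that fixes $F$ and satisfies*
$$\sigma(y)/y=1+\ell(v(y))\,\varepsilon+o(\varepsilon)\qquad(0\ne y\in\Omega).$$

*Proof.* By (F2), we may take $\hat\Omega=\mathbb R((\Gamma_\Omega))$. The map
$$\partial:\sum c_\gamma X^\gamma\mapsto\sum\ell(\gamma)c_\gamma X^\gamma$$
is a derivation that vanishes on $F$ and does not enlarge supports. By Neumann's lemma [13], the series $\sigma(y)=\sum_{n\ge0}\varepsilon^n\partial^ny/n!$ is well defined. By Leibniz's rule, $\sigma$ is a ring homomorphism. Finally, $\partial y=\ell(v(y))y+o(y)$, and the terms with $n\ge2$ sum to $O(\varepsilon^2y)$. □

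### 3.3. The induction

The idea is to identify the components of the closest pairs, solve a smaller problem, and then separate these components again by Lemma 5.

**Lemma 6.** *Let $\mathbf F$ be a real closed common field with $[\mathbf F]\subseteq G_0$. Let $\mathbf f_1,\dots,\mathbf f_m$ be positive pairs whose classes exceed every element of $[\mathbf F]$. Then all $\mathbf f_j$ ascend in some amalgam over $\mathbf F$.*

*Proof.* We use induction, over all ordered bimodules at once, on the transcendence degree $d$ of $F(f_1',\dots,f_m')$ over $F$.

*Step 1: we may assume $F=\mathbb R((\Gamma_F))$.* The hypotheses say that $\delta(\mathbf f/\phi)>0$ for all positive $\phi\in\mathbf F$, whenever $\mathbf f$ is $(1,2)$ or one of the $\mathbf f_j$. These are first-order statements. They therefore persist in a sufficiently saturated elementary extension of $(R_1,R_2,V,u,\mathbf F)$.

By (F2), $F$ embeds in $\mathbb R((\Gamma_F))$. By saturation, this Hahn field embeds over $F$ in the extended common field. We pass to the extended bimodule and replace $\mathbf F$ by this copy. The degree $d$ does not increase, and an amalgam for the new data restricts to one for the old data.

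*Step 2: we may assume $v(f_j')\notin\Gamma_F$ for all $j$.* Suppose that $v(f_j')\in\Gamma_F$. By (F1), there is $\phi\in\mathbf F$ with $f_j'=\phi'$ or $v(f_j'-\phi')\notin\Gamma_F$. In both cases $\phi$ is positive, and $\mathbf g=\mathbf f_j/\phi$ satisfies $g'\approx1$ and $[\mathbf g]>[\mathbf F]$.

By Lemma 2, we may either delete $\mathbf f_j$ or replace it by $\mathbf g^*$. The class of $\mathbf g^*$ exceeds $[\mathbf F]$, and its first component has value $\pm v(g'-1)\notin\Gamma_F$. Again $d$ does not increase.

If now no $[\mathbf f_j]$ lies in $G_0$, then Lemma 4 finishes the proof. This covers $d=0$, since then all pairs have been deleted.

*Step 3: identifying the closest pairs.* Let $[\mathbf f_1]\in G_0$ be the least of the classes, and put
$$E=\{g\in G:\ g=O([\mathbf f_1])\},\qquad J=\{j:\ [\mathbf f_j]\in E\}.$$
Let $\rho:E\to\mathbb R$ be the order-preserving homomorphism with $\rho[\mathbf f_1]=1$. Then $[\mathbf F]\subseteq\ker\rho$, and $\rho[\mathbf f_j]\ge1$ for $j\in J$.

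Among the $\mathbf f_j$ with $j\in J$, choose $\mathbf z_1,\dots,\mathbf z_r$ so that the $v(z_i')$ form a basis, modulo $\Gamma_F$, of the span of the $v(f_j')$, $j\in J$. By Step 2, $r\ge1$. Let $\mathbf F_1$ be given by Lemma 3. For $j\in J$, write
$$\mathbf f_j=\phi_j\,\mathbf z^{a_j}\,\mathbf h_j,\qquad\phi_j\in\mathbf F,\quad a_j\in\mathbb Q^r,\quad h_j'\approx1.\tag{3}$$
By Lemma 1(iii), $\mathbf h_j$ is a unit pair. Let $H$ be the group generated by the $\mathbf h_j$, and consider two families:

(a) the pairs $\mathbf f_j\mathbf h$ with $j\notin J$ and $\mathbf h\in H$;

(b) the pairs $\mathbf h\in H$ with $\rho[\mathbf h]>0$.

The classes of the pairs in (a) exceed $E$. By Lemma 2, each pair in (b) either ascends in every amalgam or may be replaced by a pair whose class exceeds $E$.

All first components involved are algebraic over $F(f_1',\dots,f_m')$, so their transcendence degree over $F_1$ is at most $d-r$. The induction hypothesis thus applies to $\mathbf F_1$ and any finitely many of these pairs. By compactness, all pairs in (a) and (b) ascend in a single amalgam $\Omega$ over $\mathbf F_1$.

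*Step 4: choosing a scale.* In $\Omega$, put $\eta(\mathbf g)=g''/g'-1$. We claim that there is a positive infinitesimal $\varepsilon\in\Omega$ with
$$\eta(\mathbf h_j)=\rho[\mathbf h_j]\,\varepsilon+o(\varepsilon)\quad(j\in J),\qquad\eta(\mathbf f_j)>0,\ \ \varepsilon=o(\eta(\mathbf f_j))\quad(j\notin J).\tag{4}$$
For $\mathbf h\in H$, the element $\eta(\mathbf h)$ is infinitesimal. For $j\notin J$, family (a) gives $1+\eta(\mathbf f_j)>(1+\eta(\mathbf h))^n$ for all integers $n$. Hence $\eta(\mathbf f_j)>0$ and $\eta(\mathbf h)=o(\eta(\mathbf f_j))$.

Suppose first that $\rho[\mathbf h_*]>0$ for some $\mathbf h_*\in H$. By (b), $\eta(\mathbf h_*)>0$, and
$$(1+\eta(\mathbf h_*))^{n_1}(1+\eta(\mathbf h_j))^{n_2}>1\quad\text{whenever}\quad n_1\rho[\mathbf h_*]+n_2\rho[\mathbf h_j]>0.$$
It follows that $\eta(\mathbf h_j)/\eta(\mathbf h_*)\approx\rho[\mathbf h_j]/\rho[\mathbf h_*]$. So $\varepsilon=\eta(\mathbf h_*)/\rho[\mathbf h_*]$ satisfies (4).

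Otherwise, $\rho[\mathbf h]=0$ for all $\mathbf h\in H$. Let $\mu_1=\max_{j\in J}|\eta(\mathbf h_j)|$, and let $\mu_2$ be the minimum of $1$ and the $\eta(\mathbf f_j)$, $j\notin J$. Then $\mu_1=o(\mu_2)$. If $\mu_1>0$, take $\varepsilon=\sqrt{\mu_1\mu_2}$. If $\mu_1=0$, take $\mu_2$ times a positive infinitesimal, which exists because $v(z_1')\ne0$.

*Step 5: separating the closest pairs.* Apply Lemma 5 with a map $\ell$ that vanishes on $\Gamma_F$ and satisfies $\ell(v(z_i'))=\rho[\mathbf z_i]$. Keep the embedding of $R_1$, and compose the embedding of $R_2$ with $\sigma$. The result is an amalgam over $\mathbf F$. For $j\in J$, (3) and (4) give
$$\frac{\sigma(f_j'')}{f_j'}=\big(1+\rho[\mathbf z^{a_j}]\varepsilon+o(\varepsilon)\big)\big(1+\eta(\mathbf h_j)\big)=1+\rho[\mathbf f_j]\,\varepsilon+o(\varepsilon)>1.$$
For $j\notin J$, the same ratio is $(1+O(\varepsilon))(1+\eta(\mathbf f_j))$, which exceeds $1$ by (4). Thus all $\mathbf f_j$ ascend. □

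**Corollary 1.** *If $\mathbf f_1,\dots,\mathbf f_m$ are positive pairs with $\delta\mathbf f_j\ge0$, then there is an amalgam in which $f_j'\le f_j''$ for all $j$.*

*Proof.* By (1), the pairs with $\delta\mathbf x=0$ form a common field. It contains the rational powers of its positive elements, because $G$ is torsion-free. Lemma 3, with $E=\{0\}$ and $r=0$, places it in a real closed common field $\mathbf F$ with $[\mathbf F]=\{0\}$. Apply Lemma 6 to $\mathbf F$ and the pairs with $\delta\mathbf f_j>0$. □

## 4. A Positivstellensatz for upper sets

For a semialgebraic set $Y$, let $\mathcal S(Y)$ be the ring of all semialgebraic functions $Y\to\mathbb R$, continuous or not. Let $Y(R)$ be the set defined by the same formula over a real closed field $R$.

**Lemma 7.** *Let $V\ne0$ be a totally ordered abelian group and an $\mathcal S(Y)$-module, and suppose that nonnegative functions preserve $V_{\ge0}$. Then the action factors through a real closed field $R$, over which $V$ is an ordered vector space. The images of the coordinate functions form a point of $Y(R)$.*

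*Proof.* Let $\chi$ be the indicator function of a semialgebraic subset of $Y$. Suppose that $\chi w_1>0$ and $(1-\chi)w_2>0$, say with $\chi w_1\le(1-\chi)w_2$. Multiplying by $\chi$ gives a contradiction. So exactly one of $\chi$ and $1-\chi$ acts as the identity.

The subsets whose indicators act as the identity therefore form an ultrafilter of semialgebraic sets. Let $R$ be the ring of germs of semialgebraic functions along it. Signs are constant on sets of the ultrafilter, and inverses and real roots can be chosen semialgebraically. Hence $R$ is a real closed field with the stated properties. □

**Theorem 1.** *Let $U\subseteq T$ be a semialgebraic upper set such that $U$ and $W=T\setminus U$ are nonempty. There are nonnegative functions $p_{il}\in\mathcal S(U)$ and $q_{il}\in\mathcal S(W)$, for $0\le i\le k$ and $1\le l\le n$ with some $n$, such that*
$$\sum_{i=1}^k(\alpha_i-\beta_i)\sum_{l=1}^np_{il}(\alpha)q_{il}(\beta)=1+\sum_{l=1}^np_{0l}(\alpha)q_{0l}(\beta)\tag{5}$$
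*for all $\alpha\in U$ and $\beta\in W$. If $U$ is open, then all $p_{il}$ can be chosen strictly positive.*

*Proof.* Let $\mathcal R$ be the ring of functions on $U\times W$ generated by $\mathcal S(U)$ and $\mathcal S(W)$. Let $\mathcal C$ consist of the finite sums of products $p(\alpha)q(\beta)$ with $q\ge0$, where $p\ge0$ for the first assertion and $p>0$ for the second. In both cases $\mathcal C$ contains $0$ and $1$, it is closed under sums and products, and $\mathcal R=\mathcal C-\mathcal C$. We must show that $-1$ belongs to
$$M_0=\mathcal C+\sum_{i=1}^k(\beta_i-\alpha_i)\,\mathcal C.$$

Suppose not. Choose $M\supseteq M_0$ maximal subject to $M+M\subseteq M$, $\mathcal CM\subseteq M$ and $-1\notin M$. Then $I=M\cap-M$ is an ideal of $\mathcal R$.

Moreover, $M\cup-M=\mathcal R$. Indeed, if $\pm\tau\notin M$, then maximality gives
$$-1=m_1+K_1\tau=m_2-K_2\tau\qquad(m_i\in M,\ K_i\in\mathcal C).$$
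Hence $-K_1-K_2=K_2m_1+K_1m_2\in M$. This gives $K_1\in I$ and then $-1\in M$, which is false.

So $V=\mathcal R/I$ is totally ordered by $M$. The class $u$ of $1$ is positive, and $\alpha_iu\le\beta_iu$ for all $i$. Applied to $\mathcal S(W)$, Lemma 7 gives a field $R_2$ and a point $\beta\in W(R_2)$.

*The first assertion.* Here Lemma 7 also applies to $\mathcal S(U)$, and gives $R_1$ and $\alpha\in U(R_1)$. By Corollary 1, $\alpha\le\beta$ in some amalgam $\Omega$. But $\alpha\in U(\Omega)$ and $\beta\notin U(\Omega)$, and $U(\Omega)$ is an upper set by transfer. This is a contradiction.

*The second assertion.* Now only strictly positive functions on $U$ are known to preserve the order. With $p$ ranging over these functions, define the convex subgroups
$$V_1=\{w:\ |w|\le pu\text{ for some }p\},\qquad V_0=\{w:\ |w|\le pu\text{ for all }p\}.$$
Both are stable under $\mathcal S(U)$, and the image $\bar u$ of $u$ in $\bar V=V_1/V_0$ is positive. Let $f\in\mathcal S(U)$ be nonnegative, and let $0\le w\le p_1u$. For every $p>0$ we have $(f+p/p_1)w\ge0$, so $fw\ge-pu$. Thus $f$ preserves $\bar V_{\ge0}$. Applied to $\bar V$, Lemma 7 gives $R_1$ and $\alpha\in U(R_1)$.

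Let $B=\{y\in R_2:\ yu\in V_1\}$. If $|y|u\le pu$ and $|w|\le p_1u$, then $|yw|\le pp_1u$. So $B$ is a convex subring of $R_2$ that preserves $V_0$ and $V_1$. If $y\ne0$ and $1/y\notin B$, then $|y|u\le pu$ for all $p>0$, so $y$ acts as zero on $\bar V$. Hence the real closed residue field $\bar R_2$ of $B$ acts on $\bar V$, and $(R_1,\bar R_2,\bar V,\bar u)$ is an ordered bimodule.

Put $J=\{i:\beta_i\in B\}$. For $i\in J$, the residue $\bar\beta_i$ satisfies $\bar\beta_i\bar u\ge\alpha_i\bar u>0$. For $\xi>0$, let $\beta(\xi)$ be the point with coordinates $\bar\beta_i$ for $i\in J$ and $\xi$ for $i\notin J$.

Since $W$ is a lower set, for each positive $\xi\in\bar R_2$ the point $\beta(\xi)$ is the residue of a point of $W(R_2)$. Since $W$ is closed in $T$, it is the intersection of $T$ with a finite union of sets defined by weak polynomial inequalities [4, Theorem 2.7.2]. Such inequalities pass to residues. Therefore $\beta(\xi)\in W(\bar R_2)$ for all $\xi>0$. By transfer, the same holds in every amalgam.

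Corollary 1 gives an amalgam with $\alpha_i\le\bar\beta_i$ for $i\in J$. In it, $\alpha\le\beta(\max_i\alpha_i)$, which is again a contradiction. □

## 5. The regions of angles

In this section, we turn the identity (5) into problem data and answer the question of Section 1.

**Lemma 8.** *For every semialgebraic upper set $U\subseteq T$, there are a product $\mathcal Q(t)$ of planar circular cones and a nonempty affine set $\mathcal L$, independent of $t$, such that*
$$\mathcal L\cap\mathcal Q(t)\ne\emptyset\iff t\in U.$$
*If $U$ is open, they can be chosen so that $\mathcal L$ meets $\operatorname{int}\mathcal Q(t)$ for all $t\in U$.*

*Proof.* For $U=T$ or $U=\emptyset$, take one cone and $\mathcal L=\{(1;0)\}$ or $\mathcal L=\{(-1;0)\}$, respectively. Otherwise, take the functions of Theorem 1.

Introduce one planar block $(\pi_{il};\zeta_{il})$ for each $(i,l)$. Give it the angle $\theta_i$ if $i\ge1$, and the angle $\theta_1$ if $i=0$. For $\alpha\in U$, let $s(\alpha)$ have the blocks
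$$\big(p_{0l}(\alpha);\,0\big),\qquad\big(p_{il}(\alpha);\ \alpha_i\,p_{il}(\alpha)\big)\quad(i\ge1).$$
Let $\mathcal L$ be the affine hull of all the $s(\alpha)$. If $t\in U$, then $s(t)\in\mathcal L\cap\mathcal Q(t)$.

Now let $t\notin U$. By (5), the equation
$$\sum_{i\ge1}\sum_lq_{il}(t)\,(\zeta_{il}-t_i\pi_{il})-\sum_lq_{0l}(t)\,\pi_{0l}=1$$
holds at every $s(\alpha)$, and hence on $\mathcal L$. Its left-hand side is nonpositive on $\mathcal Q(t)$, so $\mathcal L\cap\mathcal Q(t)=\emptyset$.

If $U$ is open and $t\in U$, choose $\alpha\in U$ with $\alpha_i<t_i$ for all $i$. Since all $p_{il}(\alpha)$ are positive, $s(\alpha)\in\operatorname{int}\mathcal Q(t)$. □

Padding the blocks with zeros gives the same result for cones of any larger dimension.

**Theorem 2.** *Let $U,W\subseteq T$. There is a CCO problem, in which cones may share angles, with (D) feasible exactly on $U$ and (P) feasible exactly on $W$, if and only if $U$ is a semialgebraic upper set and $W$ is a semialgebraic lower set. Planar cones suffice.*

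*Proof.* The substitution $z=I_\theta^2x$ turns the constraints of (P) into
$$Az=b,\qquad z\in\mathcal Q(1/t),\tag{6}$$
and it preserves interior points. Necessity now follows from the Tarski-Seidenberg theorem and the fact that $\mathcal Q(t)$ grows with $t$.

For sufficiency, let $e$ denote the vector all of whose blocks are $(1;0)$. It is interior for every $t$.

First apply Lemma 8 to $U$. Write $\mathcal L=\{c-A^Ty\}$ and put $b=Ae$. Then (D) is feasible exactly on $U$, and (P) is strictly feasible everywhere.

Next apply Lemma 8 to the upper set $\{1/t:\ t\in W\}$. Write $\mathcal L=\{z:\ Az=b\}$ and put $c=e$. By (6), (P) is feasible exactly on $W$, and (D) is strictly feasible everywhere.

The direct sum of these two problems has the required regions. □

The following theorem describes where the standing assumption of feasible interior-point methods can hold.

**Theorem 3.** *A set $C\subseteq T$ is the IPC region of a CCO problem, in which cones may share angles, if and only if it is open, order-convex and semialgebraic. The problem can be chosen with planar cones, and so that (P) or (D) is infeasible at every point outside $C$.*

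*Proof.* Strict feasibility of (D) defines an open semialgebraic upper set. By (6), strict feasibility of (P) defines an open semialgebraic lower set. Their intersection is order-convex.

Conversely, let $U$ and $W$ be the upper and lower sets generated by $C$. They are open and semialgebraic, and order-convexity gives $C=U\cap W$. Use the construction of Theorem 2 with the second part of Lemma 8. Then (D) is strictly feasible on $U$ and infeasible elsewhere, and the same holds for (P) and $W$. □

The result also has a form that does not mention cones.

**Corollary 2.** *For every open semialgebraic upper set $U\subseteq T$, there are real matrices $B_0,\dots,B_k$, with $B_1,\dots,B_k$ entrywise nonnegative, such that for $t\in T$ the matrix game $B_0+\sum_it_iB_i$ has positive value if and only if $t\in U$.*

*Proof.* We may assume $U\ne\emptyset,T$. In the linear span of the vectors $(1,s(\alpha))$ of Lemma 8, the points $(\xi,s)$ with nonnegative coordinates form a polyhedral cone. Let the rows of the game be finitely many generators of this cone. Let the columns be the linear forms $\xi$ and $t_i\pi_{il}-\zeta_{il}$, $i\ge1$, and let the payoffs be the evaluations.

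The value is positive if and only if some point of the cone makes all these forms positive. Such a point gives $s/\xi\in\mathcal L\cap\mathcal Q(t)$, so $t\in U$. Conversely, for $t\in U$, take $(1,s(\alpha))$ with $\alpha\in U$ and $\alpha_i<t_i$ for all $i$. □

We finally consider the number of cones. Although our proof gives no explicit bound, the number does not depend on the coefficients of the polynomials that describe the region.

**Corollary 3.** *Let $(U_\omega)$ be a semialgebraic family of upper sets. Then every $U_\omega$ is the feasibility region of a problem (D) with at most $N$ planar cones, where $N$ does not depend on $\omega$.*

*Proof.* We may assume that the parameter $\omega$ is a positive vector. Apply Lemma 8 to the semialgebraic upper set
$$\{(t,\xi,\xi^*):\ t\in U_\omega,\ \omega\le\xi,\ 1/\omega\le\xi^*\ \text{ for some }\omega\}.$$
Its section at $(\xi,\xi^*)=(\omega,1/\omega)$ is $U_\omega$. Freeze the additional angles at these values. Each frozen planar cone is given by two linear inequalities, and each of these can be imposed by a block $(\,\cdot\,;0)$ of angle $\theta_1$. □

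On the other hand, no bound in terms of $k$ alone is possible, so shared angles cannot be avoided.

**Proposition 1.** *Let $k=2$, and let the feasibility region of (D) be a union of $m$ closed quadrants $\alpha+\mathbb R^2_{\ge0}$ with pairwise incomparable corners $\alpha\in T$. Then $N\ge\log_2m$.*

*Proof.* Choose a feasible $s$ at each corner. If $m>2^N$, then two of these vectors, $s$ at $\alpha$ and $\tilde s$ at $\beta$, have the same nonzero blocks. Assume $\beta_1<\alpha_1$, and consider $(1-\lambda)s+\lambda\tilde s$ for $0<\lambda<1$.

In each nonzero block of angle $\theta_i$, the ratio of the norm of the tail to the leading entry is at most a weighted mean of $\alpha_i$ and $\beta_i$. Both weights are positive, and the mean tends to $\alpha_i$ as $\lambda\to0$. Hence (D) is feasible at points $t$ arbitrarily close to $\alpha$ with $t_1<\alpha_1$. But near $\alpha$ the region coincides with $\alpha+\mathbb R^2_{\ge0}$, which is a contradiction. □
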